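# Bifurcation types and existence of chaos for two heterogeneous triopoly games with the isoelastic demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two triopoly games with the isoelastic demand, in which a naive firm and a gradient firm compete with either an adaptive firm or a firm using the local monopolistic approximation (LMA). Li located the period-doubling and Neimark-Sacker surfaces of these games from the linearization, and left a proof of chaos as an open task. We carry out the nonlinear analysis. First, for all costs with a positive equilibrium, we give an explicit number whose sign, when nonzero, decides the type of the period-doubling bifurcation. The bifurcation is supercritical if the gradient firm has at most one third of the market, but subcritical on an open set of parameters. Second, on an explicit region where the gradient firm has more than half of the market, a closed invariant curve bifurcates for almost all parameters. It is attracting if this firm's cost is relatively small and the adaptive firm, if present, is nearly naive. Third, on an explicit region of costs, which contains all triples whose largest cost is at most 1.9 times the smallest, both games have topological entropy at least $\log 2$ for all sufficiently large adjustment speeds.

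**Keywords:** triopoly games; heterogeneous firms; normal forms; bifurcations; chaos

## 1 Introduction

In an oligopoly, each firm chooses its output before it knows the choices of its rivals, so the evolution of the market depends on the adjustment rules in use. Cournot [5] assumed best responses to the previous outputs. Puu [12] observed that this naive rule can produce irregular dynamics if the price is the reciprocal of the total supply. Other standard rules are the adaptive rule, the gradient rule and the LMA rule [3, 14]. For the stability of the equilibrium with more firms, see [2, 8, 9].

We consider two games that mix these rules, due to Tramontana and Elsadany [13] and to Naimzada and Tramontana [10]. Simulations in both papers suggest two routes to chaos, which start with a period-doubling bifurcation and with a Neimark-Sacker bifurcation. Li [7] used symbolic computation to obtain stability conditions for selected costs, together with the two bifurcation surfaces and their transversality conditions.

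The conditions in [7] involve only the Jacobian matrix. They do not decide whether an attracting cycle or an invariant curve appears, and subcritical bifurcations are known to occur in related games [1]. Nor do they imply chaos, whose proof is listed in [7] as future work. The closest earlier result on chaos is due to Pireddu [11]. She treated the LMA game at particular parameter values, and their small perturbations, by stretching a box along the output of the gradient firm. Section 6 uses the same geometric picture.

Our results cover both games and are of three kinds.

1. **Period doubling.** Theorem 1 gives the coefficient that decides the type, in closed form and for all costs with a positive equilibrium. By Theorem 2, an attracting 2-cycle is born whenever $c_3\ge (c_1+c_2)/2$, where $c_3$ is the cost of the gradient firm. The bifurcation can also be subcritical, and this happens on a curve plotted in [7].
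2. **Invariant curves.** Theorem 3 concerns an explicit region where the gradient firm has more than half of the market. There the Neimark-Sacker bifurcation is nondegenerate almost everywhere, and it is supercritical on an open subset.
3. **Chaos.** Theorem 4 gives a horseshoe for all large speeds $k$, on a region defined by three linear inequalities in the reciprocal costs. For identical costs $c$, it suffices that $ck\ge6$. For costs near the ratio $1:1:2$ and suitable speeds, Theorem 5 places the chaos inside a trapping region of positive outputs.

Section 2 recalls the models, and Section 3 collects the linear facts that we need. Sections 4 and 5 treat the two bifurcations, Section 6 treats chaos, and Section 7 concludes.

## 2 Models

Three firms have outputs $x,y,z$ and marginal costs $c_1,c_2,c_3>0$. The price is $1/Q$, where $Q=x+y+z$. The best response of firm $i$ to a rival output $u$ is $B_i(u)=\sqrt{u/c_i}-u$. A prime denotes the next period. The first game is

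$$T_{ANB}:\quad x'=(1-l)x+lB_1(y+z),\qquad y'=B_2(x+z),\qquad z'=z+kz\Big(\frac{x+y}{Q^2}-c_3\Big),$$

with $0<l\le1$ and $k>0$. The second game $T_{LNB}$ has the same last two equations, and firm 1 follows the LMA rule

$$x'=\tfrac12\,(x+Q-c_1Q^2).$$

We regard a naive firm as an adaptive firm with $l=1$.

Throughout, the costs are *admissible*, which means that each is smaller than the sum of the other two. There is then a unique positive equilibrium $E_2$, with total output $2/(c_1+c_2+c_3)$.

Multiplying all costs by a positive constant, and dividing $k$ and the outputs by it, leaves the maps unchanged. In Sections 3–5 we use this to normalize $c_1+c_2+c_3=2$. Then $E_2=(s_1,s_2,s_3)$, where $s_i=1-c_i$ is the market share of firm $i$. Put

$$b_i=2c_i-1\in(-1,1),\qquad\text{so that}\qquad b_1+b_2+b_3=1.$$

Since $b_i+b_j>0$ for $i\ne j$, at most one $b_i$ is negative, and the other two then exceed $|b_i|$.

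Let $\xi_i$ be the deviation of the $i$th output from $s_i$. Put $X=\xi_1+\xi_2+\xi_3$ and $Y_i=X-\xi_i$. The LMA, adaptive and gradient rules become

$$\xi_i'=\tfrac12(\xi_i-b_iX-c_iX^2),\tag{1}$$

$$\xi_i'=(1-l)\xi_i+l\Big(-\frac{b_iY_i}{2c_i}-\frac{Y_i^2}{8c_i^2}+\frac{Y_i^3}{16c_i^3}+O(Y_i^4)\Big),\tag{2}$$

$$\xi_3'=\xi_3-k(s_3+\xi_3)\,\frac{\xi_3+b_3X+c_3X^2}{(1+X)^2}.\tag{3}$$

## 3 Local Stability

The linear parts of (1)–(3) all have the form $\xi_i'=\xi_i-d_i(\xi_i+b_iX)$, with $d_i=1/2$, $l/(2c_i)$ and $ks_3$, respectively. Let $J$ be the resulting Jacobian matrix, and put $\tau_i=2/d_i-1$. Thus

$$\tau_1=\begin{cases}4c_1/l-1&\text{for }T_{ANB},\\ 3&\text{for }T_{LNB},\end{cases}\qquad \tau_2=4c_2-1,\qquad \tau_3=\frac{2}{ks_3}-1 .$$

In all cases $\tau_j\ge1+2b_j$ for $j=1,2$, and $\tau_3>-1$ decreases with $k$.

The number $1$ is never an eigenvalue, because $\det(I-J)=2d_1d_2d_3$. The substitution $\lambda=(w-1)/(w+1)$ takes the half-plane $\operatorname{Re}w>0$ to the open unit disk. It gives $\det(\lambda I-J)=d_1d_2d_3(w+1)^{-3}N(w)$, where

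$$N(w)=\prod_i(w-\tau_i)+(w+1)\sum_i b_i\prod_{j\ne i}(w-\tau_j)=2w^3-\alpha_2w^2+\alpha_1w-\alpha_0$$

and

$$\alpha_2=\sum_i(2-b_i)\tau_i-1,\qquad \alpha_1=\sum_i(1+b_i)\prod_{j\neq i}\tau_j-\sum_i(1-b_i)\tau_i,\qquad \alpha_0=\tau_1\tau_2\tau_3-\sum_ib_i\prod_{j\ne i}\tau_j .$$

When $\tau_1,\tau_2>0$, define

$$r_j=\frac{b_j}{\tau_j}<\frac13\quad(j=1,2),\qquad R=1-r_1-r_2>\frac13,\qquad V=1+\frac{b_1}{\tau_1^2}+\frac{b_2}{\tau_2^2}.$$

Evaluating $N$ and $N'$ at $0$ gives

$$\alpha_0=\tau_1\tau_2(R\tau_3-b_3),\qquad\text{and}\qquad \alpha_1=\frac{\tau_1\tau_2}{R}\,(R^2+b_3V)\quad\text{if }\alpha_0=0.\tag{4}$$

If $b_1,b_2\ge0$, then $\alpha_0,\alpha_1,\alpha_2$ are increasing affine functions of $\tau_3$.

We call $E_2$ *linearly stable* if all eigenvalues of $J$ lie in the open unit disk. A *flip point* is a parameter point at which $-1$ is a simple eigenvalue and the other two lie in the open unit disk. Equivalently, $\alpha_0=0$ and $\alpha_1,\alpha_2>0$.

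Let $\mathcal N$ be the set of parameters $(b_1,b_2)$, or $(b_1,b_2,l)$ for $T_{ANB}$, such that

$$b_3<0\quad\text{and}\quad R^2+b_3V<0.$$

**Proposition 1.**

(a) *At every flip point, $\tau_1,\tau_2>0$ and $k$ equals*
$$k_F=\frac{2R}{s_3(R+b_3)}.$$
*The eigenvalue $-1$ leaves the unit disk with nonzero speed as $k$ increases.*

(b) *If all $s_i\le1/2$, then $k_F$ is a flip point. The equilibrium is linearly stable for $k<k_F$ and unstable for $k>k_F$.*

(c) *On $\mathcal N$ there is a real-analytic function $k_N>0$ such that $E_2$ is linearly stable exactly for $k<k_N$. At $k_N$, a nonreal pair $\omega,\bar\omega$ crosses the unit circle with nonzero speed, and the third eigenvalue lies inside. The set $\mathcal N$ is connected.*

*Proof.* (a) Suppose that $\tau_i\le0$, where $\{i,j\}=\{1,2\}$, and put $\beta=-b_i$. From $\tau_i\ge1-2\beta$ we get $\beta\ge1/2$ and $\tau_i>-\beta$. Also $b_j,b_3>\beta$. The equation $\alpha_0=0$ reads
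$$\tau_3\big[(\tau_i+\beta)\tau_j-b_j\tau_i\big]=b_3\tau_i\tau_j,$$
so $\tau_3\le0$. With $p=-\tau_i\ge0$ and $q=-\tau_3\in[0,1)$,
$$\alpha_1=p\big[(1+b_j)q+1+\beta-(1+b_3)\tau_j\big]+q\big[1-b_3-(1-\beta)\tau_j\big]-(1-b_j)\tau_j .$$
The first bracket is at most $1-b_j(1+2\beta)<0$, and the second is negative. Hence $\alpha_1<0$, a contradiction.

So $\tau_1,\tau_2>0$, and (4) gives $k=k_F$. The root of $N$ near $0$ equals $\alpha_0/\alpha_1$ to first order, which proves the last claim.

(b) Here all $b_i\ge0$, and the eigenvalues are real. Indeed, if all $b_i>0$, conjugation by $\operatorname{diag}(\sqrt{d_ib_i})$ makes $J$ symmetric, and the other cases follow by continuity. This observation is classical; see [2].

At $\tau_3=b_3/R\ge0$ we have $\alpha_0=0$ and $\alpha_1,\alpha_2>0$. For larger $\tau_3$ all three coefficients are positive, so $N$ has no root $w\le0$. For smaller $\tau_3$ we have $\alpha_0<0$, so $N$ has a negative root.

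(c) By the Routh-Hurwitz criterion, linear stability means that $\alpha_0,\alpha_1,\alpha_2$ and $H=\alpha_1\alpha_2-2\alpha_0$ are all positive. Let $t$ be the larger of the zeros of $\alpha_1$ and $\alpha_2$, regarded as functions of $\tau_3$. By (4), $\alpha_0(t)>0$, so $H(t)<0$.

Since $H$ is quadratic with positive leading coefficient, it has a unique root $\tau_N>t$. This root is simple, hence analytic in the parameters. Linear stability holds exactly for $\tau_3>\tau_N$, and at $\tau_3=\tau_N$,
$$N=(2w-\alpha_2)(w^2+\alpha_1/2).$$
For $\tau_3=-1$ the polynomial $N$ has the root $-1$. Hence $\tau_N>-1$, and $\tau_N$ corresponds to a speed $k_N>0$. The crossing speed is nonzero because $H=4\prod_{i<j}(w_i+w_j)$ in terms of the roots of $N$, and $H'(\tau_N)\neq0$.

For connectedness, write $\beta=b_1+b_2-1>0$. For $j=1,2$ we have $0\le b_j\,\partial\tau_j/\partial b_j<\tau_j$. Hence $R$ decreases with $b_j$, and $\partial V/\partial b_j>-1$, so $\beta V$ increases with $b_j$. Increasing $b_1$ or $b_2$ therefore keeps a point in $\mathcal N$. Finally, $\mathcal N$ contains all points with $b_1,b_2>0.9$, since there $R<0.7$ and $\beta V>0.8$. ∎

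## 4 Period-doubling Bifurcation

We recall the standard normal form [6, Chapters 4 and 5].

**Proposition 2.** *Suppose that, as $k$ increases through $k_F$, a simple eigenvalue of a smooth map leaves the unit disk through $-1$ with nonzero speed, while the others lie inside. On the center manifold the map can be written as*
$$\zeta\mapsto-(1+\mu)\zeta+\sigma\zeta^3+O(\zeta^4),\qquad \mu(k_F)=0,\quad \mu'(k_F)>0,$$
*and the nearby 2-cycles form a curve $\mu=\sigma\zeta^2+o(\zeta^2)$.*

- *If $\sigma>0$ (the supercritical case), the equilibrium is asymptotically stable at $k_F$, and an attracting 2-cycle exists for $k$ slightly above $k_F$.*
- *If $\sigma<0$ (the subcritical case), the equilibrium is unstable at $k_F$. The nearby 2-cycles are unstable and exist only for $k<k_F$.*

In this section we write $s,b,c$ for $s_3,b_3,c_3$. For $j=1,2$, define

$$(\gamma_j,u_j)=\begin{cases}\big(c_j,\ 2c_j/3\big)&\text{for an LMA firm},\\[1mm] \Big(\dfrac{(1-r_j)^2}{4c_j},\ \dfrac{1-r_j}{\tau_j}\Big)&\text{for an adaptive or naive firm}.\end{cases}$$

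These numbers are positive at a flip point. Put

$$\gamma_3=\frac{(R-s)(R+1-3s)}{s},\qquad \Gamma=\gamma_1+\gamma_2+\gamma_3,\qquad U=u_1+u_2,\qquad A=R+1-4s+2s^2,$$

and

$$\Lambda=2(R+b)(R-s)(2R+1-4s)+s\Gamma\Big(\frac{sbU}{R}-A\Big).\tag{5}$$

**Theorem 1.** *At every flip point of $T_{ANB}$ or $T_{LNB}$, the coefficient $\sigma$ has the same sign as $\Lambda$. In particular, the bifurcation is supercritical if $\Lambda>0$ and subcritical if $\Lambda<0$.*

*Proof.* Write a small 2-cycle as $\xi_i=m_i\pm a_i$ and $X=M\pm\varepsilon$.

The eigenvector for $-1$ satisfies $\tau_i\xi_i=b_iX$. Since $\tau_1,\tau_2>0$, it has $X\neq0$. So $\varepsilon$ is, to first order, a nonzero multiple of $\zeta$. Moreover, $k-k_F=O(\varepsilon^2)$. Since $I-J$ is invertible, all $m_i$ are $O(\varepsilon^2)$.

We split each equation into its even and odd parts with respect to the sign $\pm$. We keep even terms through order $\varepsilon^2$ and odd terms through order $\varepsilon^3$.

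*Step 1: firms 1 and 2.* We claim that

$$m_j=-b_jM-\gamma_j\varepsilon^2,\qquad a_j=(r_j+u_jM)\varepsilon.\tag{6}$$

For an LMA firm, (1) gives $m_j=-b_jM-c_j\varepsilon^2$ and $3a_j=b_j\varepsilon+2c_jM\varepsilon$, which is (6).

For an adaptive firm, write $Y_j=h\pm e$, where $h=M-m_j$ and $e=\varepsilon-a_j$. The even part of (2) gives $m_j=-b_jM-e^2/(4c_j)$, and hence $h=2c_jM+e^2/(4c_j)$. The odd part is
$$(2-l)a_j=l\Big(\frac{b_je}{2c_j}+\frac{he}{4c_j^2}-\frac{e^3}{16c_j^3}\Big).$$
When $h$ is substituted, the terms in $e^3$ cancel, and what remains is $\tau_ja_j=b_j\varepsilon+Me$. Since $e=(1-r_j)\varepsilon$ to first order, (6) follows.

*Step 2: firm 3.* By (6), $a_3=(R-UM)\varepsilon$. On the cycle, (3) reads
$$\xi_3+bX+cX^2=\pm(1+\tau_3)a_3\,\frac{(1+X)^2}{1+\xi_3/s}.$$
Up to cubic terms, the fraction equals $1+2X-\xi_3/s+(X-\xi_3/s)^2$. To first order, $(1+\tau_3)a_3=(R+b)\varepsilon$. The even part is therefore
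$$m_3+bM+c\varepsilon^2=(R+b)(2-R/s)\,\varepsilon^2 .$$
As $b=1-2s$ and $c=1-s$, this says that $m_3=-bM-\gamma_3\varepsilon^2$. Adding the three equations for $m_i$, and using $\sum_i b_i=1$, we obtain $M=-\Gamma\varepsilon^2/2$.

The odd part, divided by $\varepsilon$, is
$$\tau_3(R-UM)=b+2cM-(R+b)\Big[2M-\frac{m_3}{s}+\Big(1-\frac Rs\Big)^2\varepsilon^2\Big].$$
The bracket equals $M/s+(R-s)(2R+1-4s)\varepsilon^2/s^2$. Also $2c-(R+b)/s=-A/s$, and $\tau_3=b/R+O(\varepsilon^2)$. Substituting $M$ gives
$$R\tau_3-b=-\frac{\Lambda}{2s^2}\,\varepsilon^2+o(\varepsilon^2).$$
To first order, the left side is a negative multiple of $\mu$. Comparison with $\mu=\sigma\zeta^2+o(\zeta^2)$ proves the theorem. ∎

**Theorem 2.**

(a) *In both games, every flip point with $s_3\le1/3$, that is, with $c_3\ge(c_1+c_2)/2$, is supercritical.*

(b) *Each game has a nonempty open set of parameters on which $k_F$ is a subcritical flip point. For $T_{LNB}$ this set contains the costs $(0.5,0.55,0.35)$. For $T_{ANB}$ it contains the costs $(4,5,3)$ with $l=1$.*

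*Proof.* (a) Suppose first that $b_1,b_2\ge0$. Then $r_j\le b_j/(1+2b_j)$ and $b_1+b_2=2s$, so concavity gives $R\ge1/(1+2s)\ge3/5$. If instead one of $b_1,b_2$ is negative, then $R>2/3$.

In either case $\Gamma>0$ and $P:=2R+1-4s>0$. Moreover, $A\le3P/4$, because this is equivalent to $2R\ge1-4s+8s^2$. Dropping the positive term containing $U$ from (5), we get
$$\frac{4\Lambda}{3P}\ge\frac{(R-s)(5R+5-7s)}{3}-s(\gamma_1+\gamma_2)\ge\frac{(3R-1)(15R+8)}{27}-s(\gamma_1+\gamma_2).\tag{7}$$

An LMA firm has $\gamma_j<1$, and an adaptive or naive firm with $b_j\ge0$ has $\gamma_j\le1/2$. If both firms are of these kinds, then $s(\gamma_1+\gamma_2)\le1/2$, while the first term on the right of (7) is at least $68/135>1/2$.

Otherwise, some adaptive or naive firm $j$ has $b_j<0$. We have $s<c_j$ and $0<1-r_j<R+1/3$, so $s\gamma_j<(R+1/3)^2/4$. The other firm contributes less than $1/3$. The right side of (7) then exceeds $(153R^2+18R-71)/108$, which is positive for $R\ge2/3$.

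(b) Both examples have $s=1/2$, so $k_F$ is a flip point by Proposition 1(b). With $\delta=R-1/2$, formula (5) reduces to
$$\Lambda=\tfrac12\,\delta\,(4\delta+6\delta^2-\gamma_1-\gamma_2).$$
In the first example, the normalized costs are $(5/7,11/14,1/2)$, with $\delta=19/210$ and $\gamma_1=5/7$. In the second, they are $(2/3,5/6,1/2)$, with $\delta=1/70$ and $\gamma_1=6/25$. In both cases $\Lambda<0$. The flip point and this inequality persist under small changes of the parameters. ∎

The first example has $k=40/7$ in the original units, and it lies on the period-doubling curve in Figure 2 of [7]. At that point no attracting 2-cycle is born.

For identical costs, Proposition 1(b) and Theorem 2(a) also settle the borderline case of [7, Theorem 3].

**Corollary 1.** *Let $c_1=c_2=c_3=c$ in the original units. Then $E_2$ is locally asymptotically stable if and only if*
$$ck\le\frac{192-102\,l}{68-33\,l}\quad\text{for }T_{ANB},\qquad ck\le\frac{62}{23}\quad\text{for }T_{LNB}.$$
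*An attracting 2-cycle exists for $ck$ slightly above these bounds.*

*Proof.* The product $ck$ is unchanged by the normalization, and $ck_F=4R/(R+1/3)$. Here $R=(32-17l)/(40-15l)$ and $R=31/45$, respectively. ∎

## 5 Neimark-Sacker Bifurcation

In the situation of Proposition 1(c), write the map at $k=k_N$ as $\xi'=Jξ+G(\xi)$. Let $v$ and $\nu$ be right and left eigenvectors for $\omega$.

Let $g_0$ and $g_2$ be the coefficients of $|\zeta|^2$ and $\zeta^2$ in $G(\zeta v+\bar\zeta\bar v)$, and put
$$h_0=(I-J)^{-1}g_0,\qquad h_2=(\omega^2I-J)^{-1}g_2 .$$
Let $f$ be the coefficient of $\zeta^2\bar\zeta$ in $G(\zeta v+\bar\zeta\bar v+|\zeta|^2h_0+\zeta^2h_2+\bar\zeta^2\bar h_2)$. The first Lyapunov coefficient is
$$\ell=\operatorname{Re}\Big(\bar\omega\,\frac{\nu f}{\nu v}\Big).$$

**Proposition 3** ([6, Chapters 4 and 5]). *If $\omega^3\ne1$, $\omega^4\neq1$ and $\ell\neq0$, then a unique closed invariant curve bifurcates from the equilibrium. If $\ell<0$, it exists for $k$ slightly above $k_N$ and is attracting. If $\ell>0$, it exists for $k$ slightly below $k_N$ and is unstable.*

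**Theorem 3.**

(a) *There is $\delta>0$ with the following property. Suppose that the costs are admissible, that $c_3<\delta(c_1+c_2)$, and, for $T_{ANB}$, that $l>1-\delta$. Then the parameters lie in $\mathcal N$, and an attracting closed invariant curve exists for $k$ slightly above $k_N$.*

(b) *In both games, a unique closed invariant curve bifurcates at $k_N$ for Lebesgue-almost every point of $\mathcal N$.*

*Proof.* (a) As $c_3/(c_1+c_2)\to0$, admissible normalized costs tend to $(1,1,0)$. Equations (1)–(3) remain analytic there, so by continuity it suffices to compute at this limit with $l=1$.

In both games $b=(1,1,-1)$, $\tau_1=\tau_2=3$, and $R^2+b_3V=-10/9<0$. Further,
$$\alpha_2=5+3\tau_3,\qquad \alpha_1=10\tau_3,\qquad \alpha_0=9+3\tau_3 .$$
Hence $\tau_N=1/3$, $k_N=3/2$ and $\omega=(1+i\sqrt{15})/4$. In particular, $\omega^3\ne1$ and $\omega^4\neq1$.

Through third order, the three rules are
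$$\text{LMA:}\quad\xi_j'=-\frac{Y_j}2-\frac{X^2}2,\qquad\qquad \text{naive:}\quad\xi_j'=-\frac{Y_j}2-\frac{Y_j^2}8+\frac{Y_j^3}{16},$$
$$\text{gradient:}\quad \xi_3'=\xi_3+\frac32(\xi_1+\xi_2)\big[1+(\xi_3-2X)+X(3X-2\xi_3)\big].$$

We compute with the relations $\omega^2=\omega/2-1$ and $\bar\omega=1/2-\omega$. The eigenvectors are
$$v=(\omega/2,\ \omega/2,\ 1-\omega),\qquad \nu=(3,\ 3,\ 1+2\omega),\qquad \nu v=3(1+\omega).$$
For an LMA, a naive and a gradient firm, the entries of $(g_0,g_2)$ are, respectively,
$$\Big(-1,\ -\frac12\Big),\qquad\Big(-\frac14,\ \frac{7\omega-6}{64}\Big),\qquad\Big(-\frac{15}4,\ \frac{6-9\omega}4\Big).$$
Solving the two linear systems and collecting the cubic terms gives the following values.

| | $T_{ANB}$ with $l=1$ | $T_{LNB}$ |
|---|---|---|
| $h_0$ | $\big(\frac54,\frac54,-\frac{17}4\big)$ | $\big(\frac12,\,2,\,-5\big)$ |
| $h_2$ | $\big(\frac{37\omega-58}{144},\frac{37\omega-58}{144},\frac{9\omega-4}{12}\big)$ | $\big(\frac{535\omega-184}{1224},\frac{647\omega-890}{2448},\frac{13\omega-12}{24}\big)$ |
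| $f$ | $\big(\frac{346-181\omega}{288},\frac{346-181\omega}{288},-\frac{8+325\omega}{48}\big)$ | $\big(\frac{506-179\omega}{144},\frac{7622-4013\omega}{4896},-\frac{160+467\omega}{96}\big)$ |
| $\nu f$ | $\frac{988-847\omega}{48}$ | $\frac{37984-31417\omega}{1632}$ |

We have $\operatorname{Re}\frac{\bar\omega}{1+\omega}=-\frac14$ and $\operatorname{Re}\frac1{1+\omega}=\frac12$. So if $\nu f=p-q\omega$ with real $p,q$, then $\ell=-(p+2q)/12$. This gives
$$\ell=-\frac{149}{32}\quad\text{for }T_{ANB},\qquad \ell=-\frac{5601}{1088}\quad\text{for }T_{LNB}.$$
Both values are negative, and Proposition 3 applies to all nearby admissible parameters.

(b) On $\mathcal N$ the eigenvalue $\omega$ is analytic, and so are the eigenvectors
$$v_i=-\frac{b_id_i}{\omega-1+d_i},\qquad \nu_i=\frac1{\omega-1+d_i}.$$
The determinant $\Delta=\det(\omega^2I-J)$ vanishes only if $\omega^3=1$. Therefore
$$\Big(\operatorname{Re}\omega+\frac12\Big)\cdot\operatorname{Re}\omega\cdot|\Delta|^2\,\ell$$
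extends to a real-analytic function on the connected set $\mathcal N$. By the computation in (a), it is not identically zero. Its zero set thus has measure zero, and outside this set Proposition 3 applies. ∎

## 6 Chaos

We say that a map $F$ has a *horseshoe* on a compact set $K$ with $F(K)\subset K$ if there is a continuous surjection $\pi:K\to\{0,1\}^{\mathbb N}$ such that:

- $\pi$ carries $F$ to the shift;
- every periodic sequence is the image of a periodic point with the same minimal period.

The topological entropy of $F$ on $K$ is then at least $\log2$. The next tool is a standard covering argument; compare [11, 15]. We include a proof.

**Proposition 4.** *Let $D\subset\mathbb R^2$ be a compact rectangle, let $t_-<t_*<t_+$, and let $F=(\varphi,h):D\times[t_-,t_+]\to D\times\mathbb R$ be continuous. Assume one of the following.*

(i) *$h\le t_-$ for $t=t_\pm$, and $h>t_+$ for $t=t_*$.*

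(ii) *$h\ge t_+$ for $t=t_\pm$, and $h<t_-$ for $t=t_*$.*

*Then $F$ has a horseshoe on the set $K$ of points whose forward orbits stay in $D\times[t_-,t_+]$. The symbols $0$ and $1$ record whether $t<t_*$ or $t>t_*$.*

*Proof.* The reflection $t\mapsto-t$ reduces (ii) to (i), so assume (i). The set $K$ is compact and misses the plane $t=t_*$. Hence the itinerary map $\pi$ is well defined and continuous.

Put $I_0=[t_-,t_*]$ and $I_1=[t_*,t_+]$, and let $P_0,P_1$ be the nearest-point projections onto these intervals. Given a sequence $(e_i)$ of minimal period $p$, map $\prod_{i\in\mathbb Z/p}(D\times I_{e_i})$ to itself by
$$u_i\mapsto\varphi(u_{i-1},t_{i-1}),\qquad t_i\mapsto P_{e_i}\Big(t_i+(-1)^{e_i}\big(t_{i+1}-h(u_i,t_i)\big)\Big).$$
Brouwer's theorem gives a fixed point. By (i), at each endpoint of $I_{e_i}$ the increment inside $P_{e_i}$ either vanishes or points into the interval. So all increments vanish at the fixed point, which is therefore a periodic orbit with itinerary $(e_i)$.

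Periodic sequences are dense and $\pi(K)$ is compact, so $\pi$ is onto. ∎

In the next theorem the costs are not normalized. Put $\theta=4$ for $T_{ANB}$ and $\theta=1+2\sqrt2$ for $T_{LNB}$.

**Theorem 4.** *Suppose that*
$$\frac1{c_1}+\frac1{c_2}<\frac4{c_3},\qquad\frac1{c_1}+\frac1{c_3}<\frac4{c_2},\qquad\frac1{c_2}+\frac1{c_3}<\frac\theta{c_1}.\tag{8}$$
*Then there is $k_0$, given by (9) below and independent of $l$, such that for every $k\ge k_0$ the game has a horseshoe in $\{x>0,\ y>0,\ z\ge0\}$. Every orbit of the horseshoe whose itinerary contains infinitely many 1's has positive outputs at all times. In particular, there are positive periodic orbits of every minimal period.*

*If $c_1=c_2=c_3=c$, these conclusions hold whenever $ck\ge6$.*

*Proof.* Put $q_i=1/(4c_i)$. The function $B_i$ is concave, is positive on $(0,4q_i)$, and has maximum $q_i$. Also $B_i(m)\ge m$ for $0<m\le q_i$. By (8), we can choose $Z>q_3$ such that
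$$U_2:=q_1+Z<4q_2,\qquad U_1:=q_2+Z<\theta q_1 .$$

Write the LMA rule as $x'=L(x,u)$, where $u=y+z$. The function $L$ is concave, and
$$L(q_1,u)=\frac{7q_1^2+2q_1u-u^2}{8q_1},\qquad L(x,u)\ge x\iff x\le B_1(u).$$
For $T_{LNB}$, the bound $U_1<(1+2\sqrt2)q_1$ gives $L(q_1,U_1)>0$.

Choose $m>0$ not exceeding $q_1$, $q_2$, $B_1(U_1)$, $B_2(U_2)$ and, for $T_{LNB}$, $L(q_1,U_1)$. Let $D=[m,q_1]\times[m,q_2]$.

*Step 1: if $(x,y)\in D$ and $0\le z\le Z$, then $(x',y')\in D$.* We have $x+z\in[m,U_2]$, so concavity gives $y'\in[m,q_2]$. Likewise $B_1(y+z)\in[m,q_1]$, which settles the adaptive rule for every $l$.

For the LMA rule, $Q-c_1Q^2\le q_1$ gives $x'\le q_1$. By concavity, it remains to check that $L\ge m$ at the four corners of $[m,q_1]\times[m,U_1]$. At the two corners with $x=m$, this follows from $m\le B_1(m)$ and $m\le B_1(U_1)$. At $(q_1,U_1)$ it holds by the choice of $m$. At the last corner,
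$$L(q_1,m)-m=\frac{(7q_1+m)(q_1-m)}{8q_1}\ge0 .$$

*Step 2: stretching in $z$.* On $D$, the sum $S=x+y$ lies in $[2m,q_1+q_2]$. By (8), this interval is contained in $(0,4q_3)$. Choose $z_*>0$ smaller than the minimum of $B_3$ on it. Then $z_*<Z$, and
$$g=\min_{2m\le S\le q_1+q_2}\Big(\frac{S}{(S+z_*)^2}-c_3\Big)>0 .$$
Define
$$k_0=\max\Big\{\frac{4Z}{4c_3Z-1},\ \frac{Z}{z_*g}\Big\},\tag{9}$$
and let $k\ge k_0$. Then:

- for $z=0$, we have $z'=0$;
- for $z=z_*$, we have $z'\ge z_*(1+kg)>Z$;
- for $z=Z$, the inequality $S/(S+Z)^2\le1/(4Z)$ gives $z'\le0$.

Proposition 4(i) now yields the horseshoe. If $z$ vanishes at some time, it vanishes forever, and the itinerary ends in zeros. This proves the claim on positivity.

*Step 3: identical costs.* Rescale to $c=1$, and take $Z=0.3$, $m=0.19$ and $z_*=0.1$. Then $U_1=U_2=0.55$, $B_i(0.55)>0.19$ and $L(1/4,0.55)=0.205$. On $[0.38,0.5]$ the function $S/(S+0.1)^2$ decreases, so $g=7/18$. For $k\ge6$ we get $z'\ge1/3>Z$ at $z=z_*$, and $z'\le0$ at $z=Z$. ∎

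Condition (8) holds whenever $\max_i c_i\le1.9\min_i c_i$. It also covers most of the two cost lines studied in [7].

| Game | $(c_1,c_2)$ | Admissible range | Covered by (8) |
|---|---|---|---|
| $T_{ANB}$ | $(1.63,\ 2.1)$ | $0.47<c_3<3.73$ | $0.78\le c_3\le3.67$ |
| $T_{LNB}$ | $(0.5,\ 0.55)$ | $0.05<c_3<1.05$ | $0.19\le c_3\le1.04$ |

The region (8) meets both bifurcation regimes. Near identical costs, the equilibrium loses stability through a supercritical period doubling.

The costs $(5,5,2)$ also satisfy (8). There $b_3=-1/3$ and $R<4/7$, both for $T_{LNB}$ and for $T_{ANB}$ with $l\ge3/5$, so these parameters lie in $\mathcal N$. For almost all nearby parameters, a closed invariant curve bifurcates at $k_N$, and there is a horseshoe for all large $k$.

The horseshoe of Theorem 4 need not attract other orbits. When the gradient firm is small and the other two have similar costs, chaos can be confined to a region that no orbit leaves.

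**Theorem 5.** *Fix one of the two games, the value of $l$ in the case of $T_{ANB}$, and an integer $n\ge1$. For all admissible costs sufficiently close to the ratio $1:1:2$, the following hold.*

(a) *For each $p\le n$, there is an open interval of $k$ on which the game has a positive attracting cycle of minimal period $p$.*

(b) *There is an open interval of $k$ on which the game maps a compact box of positive outputs into its interior, and has topological entropy at least $\frac12\log2$ on this box.*

*Proof.* Normalize the costs again, so that $b_1$, $b_2$ and $s=s_3$ tend to $0$. Put
$$\rho=1+2ks,\qquad \eta_j=\frac{\xi_j}s\quad(j=1,2),\qquad t=\frac{\rho-1}{\rho}\cdot\frac zs .$$
By (1)–(3), in these variables the game converges to the map
$$(\eta_1,\eta_2,t)\mapsto\Big(\chi\eta_1,\ 0,\ \rho t(1-t)-\frac{\rho-1}2\,t\,(\eta_1+\eta_2)\Big).\tag{10}$$
Here $\chi=1-l$ for $T_{ANB}$ and $\chi=1/2$ for $T_{LNB}$. The convergence is in $C^1$ on compact sets, locally uniformly in $\rho>1$. On the line $\eta_1=\eta_2=0$, the map (10) is the logistic map $\psi(t)=\rho t(1-t)$.

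(a) For each $p$ there is $\rho\in(1,4)$ such that the critical point of $\psi$ has minimal period $p$; see [4]. The corresponding cycle of (10) has multipliers $\chi^p,0,0$. It therefore persists as an attracting cycle under small changes of $\rho$ and of the map.

(b) For $\rho=3.9$, the map $\psi$ sends $[0.05,0.98]$ into its interior, and
$$\psi^2(1/4)=\psi^2(3/4)>0.76,\qquad \psi^2(1/2)<0.1 .$$
Hence, for small $\delta>0$, the map (10) sends $[-\delta,\delta]^2\times[0.05,0.98]$ into its interior. Its second iterate satisfies Proposition 4(ii) with strict inequalities, for $D=[-\delta,\delta]^2$ and $(t_-,t_*,t_+)=(1/4,1/2,3/4)$.

These properties persist under small perturbations. So the second iterate of the game has a horseshoe in the box, which gives the entropy bound.

In both parts the outputs are positive, because $t>0$ and $x,y\to1/2$. ∎

## 7 Concluding Remarks

We have supplemented the eigenvalue conditions of [7] with a nonlinear analysis of both games. The type of the period doubling is decided by the sign of (5), and both types occur. On the region $\mathcal N$, the Neimark-Sacker surface gives rise to invariant curves almost everywhere. Under (8), fast gradient adjustment always produces a horseshoe.

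Several questions remain open. We have determined the sign of the Lyapunov coefficient only near one end of $\mathcal N$, and we have not treated the Neimark-Sacker bifurcation when firm 1 or firm 2 has more than half of the market. Condition (8) and the bound $ck\ge6$ are sufficient, and we do not claim that they are sharp. Finally, positive entropy on a trapping region does not show that typical orbits are chaotic. That would require a proof that a strange attractor exists.
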